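\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\vt}{\boldsymbol{\theta}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vD}{\boldsymbol{\Delta}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{CLEAR: Round-Optimal Conflict-Free Federated Training\\ for Sampled and Absent Clients}
\author{Claude}
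\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conflict-free aggregation aims to keep the global update in federated learning (FL) from harming clients. Existing rules constrain the clients that are sampled or cached, who may be a negligible part of the population. We determine the cost of protecting the population itself. Call an update $\beta$-conflict-free if it lowers the mean loss of \emph{every} group containing at least a $\beta$ fraction of the clients, whether or not any member was ever sampled. Consider convex, $L$-smooth, $G$-Lipschitz losses on a domain of diameter $D$, with $m$ clients sampled per round. We prove that, for all small $\eps$, the minimax number of rounds needed to reach Pareto gap $\eps$ through such updates is
\[
\Theta\left(\sqrt{\frac{LD^2}{\eps}}+\frac{G^2D^2}{\beta m\eps^2}\right).
\]
The upper bound is attained by CLEAR, a reference-correction method that keeps three vectors between rounds. It is independent of the number of clients and of the dimension, and it needs no feasibility, margin or similarity assumption. We also show that memoryless aggregation can require exponentially many rounds, and that acceleration is impossible if gradients are taken only at the deployed model. The protection guarantee extends to non-convex losses.
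\end{abstract}

\section{Introduction}

Federated learning (FL) \cite{fedavg} trains one model for many clients while contacting only a few of them in each round. When the clients hold different data, an update that lowers the average loss can raise the losses of a large minority.

Conflict-aware methods respond by constraining the aggregate to align with the client updates \cite{fedmgda,fedlf,fedfv}. CRAFT, due to Wang, Liu and Thuerey \cite{craft}, does so by applying the smallest correction to the previous global update that meets prescribed alignment targets. Its experiments, which sample at most a tenth of the clients per round, suggest that this single reference vector speeds up training and can replace a buffer of past client gradients. Its authors ask how the reference and the targets affect accuracy and fairness.

The available theory does not answer this question. The convergence proof for CRAFT makes no use of the reference, and it assumes full participation, feasible constraints and bounded updates. The later analysis of FedPCD \cite{fedpcd} also assumes full participation, together with a uniform alignment margin. Neither covers the clients who are absent from a round, although they are the majority.

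In this paper, we ask how many rounds are needed if every update must protect the whole population. We answer with matching bounds. The algorithm is CLEAR (\textbf{C}onflict-free \textbf{L}ook-ah\textbf{E}ad \textbf{A}ggregation with a \textbf{R}eference), and our contributions are the following.
\begin{itemize}
\item \textbf{Protection of absent clients without a cache.} With high probability, every update made by CLEAR lowers the loss of every group of mass at least $\beta$. Clients are stateless and upload one gradient, and the server stores nothing per client. The guarantee holds even for $m=1$.
\item \textbf{Optimal round complexity.} CLEAR reaches Pareto gap $\eps$ in $\mathcal O(\sqrt{LD^2/\eps}+G^2D^2/(\beta m\eps^2))$ rounds. No algorithm does better, even with unlimited memory. This is the rate of accelerated minibatch SGD on the average loss \cite{lan12}, with $m$ replaced by $\beta m$. Protection therefore costs a factor $1/\beta$ in participation and leaves acceleration intact.
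\item \textbf{Necessity of memory and look-ahead.} Unless $m$ is very large, a rule that uses only the current round needs $\exp(\Omega(G^2D^2/\eps^2))$ rounds. A rule that takes gradients only at the deployed model needs $\Omega(LD^2/\eps)$ rounds. One reference direction removes both obstacles.
\end{itemize}

\section{Related work}

\textbf{Conflict mitigation.} ConFIG \cite{config} selects a conflict-free direction through a pseudoinverse. CRAFT \cite{craft} anchors this choice at the previous update, and we take that idea from it. FedFV \cite{fedfv}, FedLF \cite{fedlf} and FedPCD \cite{fedpcd} represent absent clients by stored gradients, which become stale and exist only for clients already seen. Our guarantee concerns current losses and includes clients that are never seen.

\textbf{Multi-objective optimization.} With all gradients available, monotone non-conflicting aggregation converges at rate $\mathcal O(1/T)$ on convex losses \cite{hu26}. Tanabe et al.\ \cite{tanabe} obtain $\mathcal O(1/T^2)$ without monotonicity, and Nishimura et al.\ \cite{nishimura} keep this rate while requiring at least one objective not to increase in each step. These accelerated methods never exceed their initial losses, so restarting them and deploying only the restart points gives a monotone sequence. They need the loss and the gradient of every objective in every round, whereas CLEAR uses sampled gradients alone.

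\textbf{Risk-averse and sampled-constraint optimization.} Our groups are those that define the conditional value at risk (CVaR), which is used in FL by \cite{pillutla} and for gradient aggregation by \cite{hu26}. Lan and Zhang \cite{lanzhang} give round-optimal risk-averse methods under full participation and leave the cross-device setting to future work. A sample cost of order $1/(\beta\eps^2)$ is known for CVaR minimization \cite{levy} and for satisfying most of a family of convex constraints \cite{renegar}. Those results concern a final point and allow an additive error. Their iteration bounds for general convex losses grow at least as $1/\eps$, whatever the batch size.

\textbf{Techniques.} Our correction is a minibatch passive-aggressive step \cite{crammer} with a modified Huber loss \cite{zhang}. We analyze it by stability, as in \cite{srebro,minibatchprox}. The look-ahead is Nesterov's \cite{nesterov}, its coupling with an online learner follows \cite{cutkosky}, and the phases resemble the gap reduction of level methods \cite{lan15}. The lower bounds adapt the rare-point construction of \cite{ehkv} and the smoothed chain of \cite{guzman,woodworth}. The main new ingredient is a gap-reduction argument that remains valid although each update may harm a small, unknown and changing set of clients.

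\section{Problem setup and preliminaries}

\subsection{Federated optimization}

There are $N$ clients with losses $f_i$ and weights $\rho_i>0$ that sum to one. The global objective is $F=\sum_i\rho_if_i$. Models lie in a compact convex set $\X\subset\R^d$ of diameter at most $D$. On this set, the losses are convex and $L$-smooth, with gradient norms at most $G$.

\textbf{Client-side.} In round $t$, the server broadcasts one point $\y_t\in\X$. A list $\mathcal S_t$ of $m$ clients is drawn i.i.d.\ from $(\rho_i)$, independently of the past. Each of them returns $\nabla f_i(\y_t)$.

\textbf{Server-side.} The server then replaces the deployed model $\vt_t$ by some $\vt_{t+1}\in\X$, which may equal $\vt_t$. The initial model $\vt_0$ is given. We write $m=\infty$ for full participation, in which sample averages are replaced by exact $\rho$-weighted sums.

\subsection{Conflict definition and optimality}

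\textbf{Conflict definition.} A \emph{group} is a membership vector $A\in[0,1]^N$. Its mass and its loss are
\[
|A|=\sum_i\rho_iA_i,\qquad F_A=\frac1{|A|}\sum_i\rho_iA_if_i .
\]
For $\beta\in(0,1]$, an update from $\vt$ to $\vt'$ is \emph{$\beta$-conflict-free} if $\vt'=\vt$ or
\begin{equation}\label{eq:cf}
F_A(\vt')<F_A(\vt)\quad\text{for every group with }|A|\ge\beta .
\end{equation}
Condition \eqref{eq:cf} is transitive. It implies that the clients who fail to improve have mass below $\beta$, since they would otherwise form a violating group. By convexity, all other clients satisfy the usual alignment condition $\ip{\nabla f_i(\vt)}{\vt-\vt'}>0$. For $\beta\le0.1$, the mean loss, the worst-$10\%$ loss and the best-$10\%$ loss all decrease. For $\beta\le\min_i\rho_i$, the loss of every single client decreases.

\textbf{Optimality.} Such updates cannot minimize $F$ in general. Two equally weighted clients with losses $(\theta\pm1)^2$ block every move from a point of $[-1,1]$ when $\beta\le1/2$. The analysis of CRAFT excludes this situation by assumption. With one local step, its constraints give $\sum_i\rho_i^2\|\nabla f_i\|=\ip{\nabla F}{\g_t}$, so bounded updates $\g_t$ force all client gradients to vanish with $\nabla F$. We use instead the standard merit function for weak Pareto optimality \cite{tanabe},
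\[
\gap(\vt)=\max_{\w\in\X}\ \min_i\ \bigl(f_i(\vt)-f_i(\w)\bigr).
\]
A run is \emph{$(\eps,\beta)$-successful} if all its updates are $\beta$-conflict-free and its final model has gap at most $\eps$. Throughout,
\[
\kappa=\frac{LD^2}{\eps},\qquad \Gamma=\frac{G^2D^2}{\eps^2}.
\]

\section{The CLEAR framework}

We describe one iteration first and then the schedule of alignment targets. All numerical parameters are given in Appendix~\ref{app:main}.

\subsection{Soft conflict resolution}

Define the convex, nondecreasing penalty
\[
h(u)=\begin{cases}0,&u\le0,\\ u^2,&0\le u\le1,\\ 2u-1,&u\ge1.\end{cases}
\]
Given a reference $\hat\g$, a target $s>0$ and gradients taken at $\y$, the score of a direction $\g$ on a list $\mathcal S$ of clients is
\begin{equation}\label{eq:score}
\mathcal J_{\mathcal S}(\g)=\frac1{2\alpha}\|\g-\hat\g\|^2+\frac1{|\mathcal S|}\sum_{i\in\mathcal S}h\left(1-\frac{\ip{\nabla f_i(\y)}{\g}}{s}\right).
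\end{equation}
The candidate direction minimizes this score subject to $\vt-\g\in\X$. Suppose that this constraint is inactive and that no client is in the linear part of $h$. If the rows of $\mathbf U$ are the gradients with positive penalty, then
\[
\g=\hat\g+\mathbf U^\top\Bigl(\mathbf U\mathbf U^\top+\frac{ms^2}{2\alpha}\mathbf I\Bigr)^{-1}(s\mathbf 1-\mathbf U\hat\g),
\]
which is a ridge-regularized form of the CRAFT correction. The regularization makes alignment on the sample carry over to absent clients.

\subsection{Choice of reference direction and broadcast point}

The server broadcasts the look-ahead point $\y=\vt-\eta\hat\g$. If it deploys $\vt-\eta\g$, the next reference is $(1-\eta)\g$. Otherwise the next reference is $\g$. In both cases the \emph{destination} $\vt-\g$ is passed on unchanged, so the corrections form a single online learning process. Because of the look-ahead, the curvature error of a step depends on the correction $\g-\hat\g$ rather than on the whole direction $\g$.

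\subsection{Auditing and alignment targets}

A candidate is deployed only if its score is small on $b$ fresh clients. This audit estimates the mean of a nonnegative variable to a relative accuracy, so it needs only $\widetilde{\mathcal O}(\sqrt\Gamma/\beta)$ clients. Only a random fraction $p$ of the candidates is audited.

Training is divided into phases. A phase starts with an upper bound $S$ on the improvement still available to the population, and it tries to deliver a part of that improvement. The target shrinks with each deployed step. Either the phase delivers $S/4$, or its failure shows that the bound was loose. In both cases the next phase can use the bound $3S/4$. Algorithm~\ref{alg:clear} gives the procedure.

\begin{algorithm}[t]
\caption{CLEAR}
\label{alg:clear}
\begin{algorithmic}[1]
\STATE \textbf{Input} initial model $\vt$, accuracy $\eps$, group mass $\beta$, confidence $\delta$
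\FOR{$j=J$ \textbf{down to} $1$}
\STATE Set $S,\xi,\tau,\eta,n,\alpha,p,b$ by \eqref{eq:schedule} and \eqref{eq:params}, and set $\hat\g\leftarrow\mathbf 0$, $\sigma\leftarrow S/2$
\FOR{at most $n$ iterations, as long as $\sigma>S/4$}
\STATE Broadcast $\y\leftarrow\vt-\eta\hat\g$ and receive gradients from $m$ clients $\mathcal S$ \hfill $\triangleright$ \textit{look-ahead}
\STATE $s\leftarrow(1-\xi)\sigma$ and $\g\leftarrow\arg\min_{\g\in\vt-\X}\mathcal J_{\mathcal S}(\g)$ \hfill $\triangleright$ \textit{correction}
\STATE With probability $p$, rebroadcast $\y$ to obtain a list $\mathcal B$ of $b$ fresh clients \hfill $\triangleright$ \textit{audit}
\IF{an audit was run and $\mathcal J_{\mathcal B}(\g)\le(1-3\xi)\tau$}
\STATE $\vt\leftarrow\vt-\eta\g$, \ $\hat\g\leftarrow(1-\eta)\g$, \ $\sigma\leftarrow\bigl(1-(1-\xi)^2\eta\bigr)\sigma$ \hfill $\triangleright$ \textit{acceptance}
\ELSE
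\STATE $\hat\g\leftarrow\g$
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Communication, memory, and computational cost}

\textbf{Communication.} A participating client receives one vector and returns one vector. An audit takes $\lceil b/m\rceil$ rounds, and these rounds are counted in all our bounds.

\textbf{Memory and computation.} Between rounds, the server holds $\vt$, $\hat\g$, $\g$ and a few scalars. Each correction is a smooth, strongly convex problem over $\X$, which we assume is solved exactly. It has a solution however strongly the clients disagree.

\subsection{Theoretical analysis}

Let $T^\star(\eps,\beta,m)$ be the least $T$ for which some algorithm is $(\eps,\beta)$-successful within $T$ rounds, with probability at least $1/2$, on every instance with parameters $L,G,D$. The number of clients and the dimension are unrestricted.

\begin{theorem}[Minimax Round Complexity]\label{thm:minimax}
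There are absolute constants $c,C>0$ and a threshold $\eps_0(L,G,D)>0$ such that, for all $\eps\le\eps_0$, $\beta\le1/10$ and $1\le m\le\infty$,
\[
c\left(\sqrt\kappa+\frac{\Gamma}{\beta m}\right)\le T^\star(\eps,\beta,m)\le C\left(\sqrt\kappa+\frac{\Gamma}{\beta m}\right).
\]
The upper bound is attained by CLEAR.
\end{theorem}

Theorem~\ref{thm:upper} gives the upper bound in non-asymptotic form and at any confidence level. It matches the lower bound up to logarithms throughout the range $10^6\le\kappa\le\Gamma$. For non-convex losses, Theorem~\ref{thm:nonconvex} reaches an approximately Pareto stationary point through $\beta$-conflict-free updates.

\section{Lower bounds and the role of each component}

Call an algorithm \emph{memoryless} if its actions in a round depend only on the round index, the deployed model, the replies of that round and fresh randomness. Examples are FedMGDA+ \cite{fedmgda} and the zero-reference rule of ConFIG \cite{config}.

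\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $10^6\le\kappa\le\Gamma$, $\beta\le1/10$ and $M=\lfloor\Gamma/2000\rfloor$. Suppose that a randomized algorithm is $(\eps,\beta)$-successful within $T$ rounds, with probability at least $1/2$, on every instance.
\begin{enumerate}
\item[(a)] We have $T>\sqrt\kappa/10$ and $T>M/(64\beta m)$.
\item[(b)] If the algorithm is memoryless and $m\le M/(64\beta)$, then $T\ge e^{M/16}/4$.
\item[(c)] If the algorithm always broadcasts $\y_t=\vt_t$, then $T>\kappa/256$.
\end{enumerate}
\end{theorem}

\textbf{Strength of the sampling bound.} The second bound in (a) holds even if sampled clients reveal their entire loss functions. It also holds if we drop all requirements on intermediate models, and ask only that the clients whose loss ends more than $\eps$ above its initial value have mass below $\beta$.

\textbf{Memory and look-ahead.} Part (b) and Theorem~\ref{thm:minimax} separate reference-based from memoryless aggregation by an exponential factor. Part (a) shows that adding a client cache cannot improve the worst-case rate further. Part (c) shows that momentum cannot accelerate conflict-free training unless the broadcast point moves too. The proofs are in Appendix~\ref{app:lower}.

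\section{Conclusions and limitations}

We determined the round complexity of convex federated training in which every update must benefit every sufficiently large group, sampled or not. A corrected reference direction suffices to attain the optimum.

Several limitations remain. The results concern CLEAR, and they do not show that CRAFT itself has these properties. Our constants are large, and we report no experiments. We assume exact gradients and i.i.d.\ sampling, and we do not treat local steps or layer-wise constraints. The sampling lower bound uses order $\Gamma$ clients and dimensions, so caches may help on smaller problems. Finally, we do not know whether the non-convex rate is optimal.

\begin{thebibliography}{99}\small
\bibitem{crammer} K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, Y. Singer. Online passive-aggressive algorithms. \emph{JMLR} 7, 2006.
\bibitem{cutkosky} A. Cutkosky. Anytime online-to-batch, optimism and acceleration. \emph{ICML}, 2019.
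\bibitem{ehkv} A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. A general lower bound on the number of examples needed for learning. \emph{Inform. Comput.} 82, 1989.
\bibitem{guzman} C. Guzm\'an, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity} 31, 2015.
\bibitem{hu26} Z. Hu, K. Ho, Y. Yu. A unified framework for gradient aggregation in multi-objective optimization. arXiv:2605.30452, 2026.
\bibitem{fedmgda} Z. Hu, K. Shaloudegi, G. Zhang, Y. Yu. Federated learning meets multi-objective optimization. arXiv:2006.11489, 2020.
\bibitem{fedpcd} Y. Irshaid, D. Varam, M. I. AlHajri. FedPCD: Priority-constrained federated aggregation. arXiv:2610.13508, 2026.
\bibitem{lan12} G. Lan. An optimal method for stochastic composite optimization. \emph{Math. Program.} 133, 2012.
\bibitem{lan15} G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. \emph{Math. Program.} 149, 2015.
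\bibitem{lanzhang} G. Lan, Z. Zhang. Optimal methods for convex risk averse distributed optimization. arXiv:2203.05117, 2022.
\bibitem{levy} D. Levy, Y. Carmon, J. Duchi, A. Sidford. Large-scale methods for distributionally robust optimization. \emph{NeurIPS}, 2020.
\bibitem{config} Q. Liu, M. Chu, N. Thuerey. ConFIG: Towards conflict-free training of physics informed neural networks. \emph{ICLR}, 2025.
\bibitem{fedavg} B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. \emph{AISTATS}, 2017.
\bibitem{nesterov} Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. \emph{Soviet Math. Dokl.} 27, 1983.
\bibitem{nishimura} Y. Nishimura, E. H. Fukuda, N. Yamashita. Monotonicity for multiobjective accelerated proximal gradient methods. arXiv:2206.04412, 2022.
\bibitem{fedlf} Z. Pan et al. FedLF: Layer-wise fair federated learning. \emph{AAAI}, 2024.
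\bibitem{pillutla} K. Pillutla, Y. Laguel, J. Malick, Z. Harchaoui. Federated learning with superquantile aggregation for heterogeneous data. arXiv:2112.09429, 2021.
\bibitem{pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1994.
\bibitem{renegar} J. Renegar, S. Zhou. A different perspective on the stochastic convex feasibility problem. arXiv:2108.12029, 2021.
\bibitem{srebro} N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. \emph{NeurIPS}, 2010.
\bibitem{tanabe} H. Tanabe, E. H. Fukuda, N. Yamashita. An accelerated proximal gradient method for multiobjective optimization. \emph{Comput. Optim. Appl.} 86, 2023.
\bibitem{minibatchprox} J. Wang, W. Wang, N. Srebro. Memory and communication efficient distributed stochastic optimization with minibatch-prox. \emph{COLT}, 2017.
\bibitem{fedfv} Z. Wang, X. Fan, J. Qi, C. Wen, C. Wang, R. Yu. Federated learning with fair averaging. \emph{IJCAI}, 2021.
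\bibitem{craft} Z. Wang, Q. Liu, N. Thuerey. CRAFT: Conflict-resolved aggregation for federated training. arXiv:2605.21317, 2026.
\bibitem{woodworth} B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. \emph{NeurIPS}, 2018.
\bibitem{zhang} T. Zhang. Solving large scale linear prediction problems using stochastic gradient descent algorithms. \emph{ICML}, 2004.
\end{thebibliography}

\appendix
\section*{Appendix}
Appendix~\ref{app:upper} proves the convex upper bound and its non-convex extension. Appendix~\ref{app:lower} proves the lower bounds.

\section{Technical details of the upper bounds}\label{app:upper}

\subsection{Assumptions}

\begin{assumption}[Smooth convex losses]\label{ass}
The set $\X$ is compact and convex, with diameter at most $D$. On $\X$, every $f_i$ is convex, has an $L$-Lipschitz gradient, and satisfies $\|\nabla f_i\|\le G$.
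\end{assumption}

We also use three elementary properties of the penalty:
\begin{equation}\label{eq:h}
\sqrt h\text{ is $1$-Lipschitz},\qquad 0\le h'\le2\sqrt h,\qquad h(cu)\le c^2h(u)\ \text{ for }c\ge1 .
\end{equation}
The last one holds because $h(u)/u^2$ is nonincreasing on $(0,\infty)$.

\subsection{Main results}\label{app:main}

We first specify the parameters. Let $J=\lceil\log_{4/3}(4GD/\eps)\rceil$, $\tau_J=\beta/2$ and $S_0=\eps$. For $1\le j\le J$, set
\begin{equation}\label{eq:schedule}
S_j=(4/3)^j\eps,\qquad \xi_j=\frac1{40j(j+1)},\qquad \delta_j=\frac{\delta}{4j(j+1)},\qquad \tau_{j-1}=(1-20\xi_j)\tau_j .
\end{equation}
Then $S_J\ge4GD$, $S_j\le6GD$ and $\xi_j\le1/80$. Since $\sum_j20\xi_j\le1/2$, we also have $\beta/4\le\tau_j\le\beta/2$. In phase $j$, write $(S,\xi,\tau,\delta')=(S_j,\xi_j,\tau_j,\delta_j)$, $q=1-\xi$ and $\Lambda=\log(e/\delta')$, and set
\begin{equation}\label{eq:params}
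\begin{gathered}
k=\left\lceil\sqrt{\frac{2LD^2}{\xi S}}\right\rceil,\qquad \eta=\frac1k,\qquad
n=\left\lceil\frac{33k\Lambda}{\xi^2}+\frac{1300\,G^2D^2\Lambda}{\xi^3\tau mS^2}\right\rceil,\qquad
\alpha=\frac{13D^2\Lambda}{\xi^2\tau n},\\
K=\frac{4k\Lambda}{\xi},\qquad p=\frac Kn\le1,\qquad
b=\left\lceil\frac{64\,GD}{\xi^2\tau S}\log\frac K{\delta'}\right\rceil .
\end{gathered}
\end{equation}

\begin{theorem}[Round Bound for CLEAR]\label{thm:upper}
Suppose Assumption~\ref{ass} holds. Let $\kappa,\Gamma\ge1$, $\beta\in(0,1]$, $\delta\in(0,1)$ and $1\le m\le\infty$. With probability at least $1-\delta$, CLEAR is $(\eps,\beta)$-successful and uses at most
\begin{equation}\label{eq:upper}
C\log\frac e\delta\left(\sqrt\kappa+\log^6(e\Gamma)+\frac{\Gamma+\sqrt{\kappa\Gamma}\,\log(e\kappa/\delta)}{\beta m}\right)
\end{equation}
rounds, where $C$ is an absolute constant.
\end{theorem}

\paragraph{Sketch of the proof.} If no client were ever harmed, a model that improves on the last iterate would improve on all earlier ones. It could then serve as a fixed comparator for the corrections. Under sampling this fails, because a few clients are harmed at each step. Lemma~\ref{lem:V} replaces Pareto dominance by a relation that tolerates those clients and still composes without loss. The comparator also depends on the entire run, so Lemmas~\ref{lem:one} and~\ref{lem:regret} establish a regret bound that holds for all comparators at once. Lemma~\ref{lem:audit} turns low regret into accepted steps, and Lemma~\ref{lem:look} converts alignments into loss changes. Lemma~\ref{lem:phase} combines these facts into the gap reduction.

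\medskip
For $s>0$, define
\[
V_s(\vt,\w)=\sum_i\rho_i\,h\left(1+\frac{f_i(\w)-f_i(\vt)}{s}\right).
\]
This quantity vanishes exactly when $\w$ improves every client by at least $s$. We call $\vt$ \emph{$(s,\tau)$-blocked} if $V_s(\vt,\w)>\tau$ for all $\w\in\X$.

\begin{lemma}[Approximate Dominance]\label{lem:V}
Let $\vt,\vt',\w\in\X$ and $s,s'>0$.
\begin{enumerate}
\item[(i)] If $V_s(\vt,\vt')<\beta$, then \eqref{eq:cf} holds.
\item[(ii)] We have $(s+s')V_{s+s'}(\vt,\w)\le sV_s(\vt,\vt')+s'V_{s'}(\vt',\w)$.
\item[(iii)] If $s'\le s$, then some $\w'\in\X$ satisfies $V_{s'}(\vt,\w')\le V_s(\vt,\w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), let $|A|\ge\beta$. Jensen's inequality and $h\ge0$ give
\[
|A|\,h\left(1+\frac{F_A(\vt')-F_A(\vt)}s\right)\le V_s(\vt,\vt')<|A| .
\]
Since $h(1)=1$, the argument of $h$ is below $1$. For (ii), apply the convexity of $h$ to each client, with weights $s/(s+s')$ and $s'/(s+s')$. For (iii), take $\w'=\vt+(s'/s)(\w-\vt)$, and use the convexity of $f_i$ and the monotonicity of $h$.
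\end{proof}

Now fix one phase and condition on everything before it. From here on, $t$ counts the iterations of this phase, and $\E_t$ is the expectation given the history before iteration $t$. Let $\z_t=\vt_t-\hat\g_t$ be the destination and $\vD_t=\z_{t+1}-\z_t$ its change. Define
\[
\psi_{t,i}(\z)=h\left(1+\frac{\ip{\nabla f_i(\y_t)}{\z-\vt_t}}{s_t}\right),\qquad
\ell_t=\sum_i\rho_i\psi_{t,i},\qquad
\hat\ell_t=\frac1m\sum_{i\in\mathcal S_t}\psi_{t,i}.
\]
Whether or not the candidate is accepted, $\z_{t+1}=\vt_t-\g_t$. Hence
\begin{equation}\label{eq:prox}
\y_t=(1-\eta)\vt_t+\eta\z_t,\qquad
\z_{t+1}=\arg\min_{\z\in\X}\Bigl\{\hat\ell_t(\z)+\frac{\|\z-\z_t\|^2}{2\alpha}\Bigr\},
\end{equation}
and an accepted step has $\vt_{t+1}=(1-\eta)\vt_t+\eta\z_{t+1}$. All these points lie in $\X$. In every executed iteration, $\sigma_t>S/4$ and $s_t=q\sigma_t\ge S/5$. The expected audit score is
\[
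Q_t=\E_t\Bigl[\ell_t(\z_{t+1})+\frac{\|\vD_t\|^2}{2\alpha}\Bigr].
\]
If the phase stops early, we keep $\z_t$ constant up to time $n$ and record no further acceptances.

\begin{lemma}[From the Sample to the Population]\label{lem:one}
In every executed iteration, for all $\w\in\X$,
\[
(1-2\xi)Q_t\le\ell_t(\w)+\frac{\|\z_t-\w\|^2-\E_t\|\z_{t+1}-\w\|^2}{2\alpha}.
\]
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:stab}
\E_t\,\ell_t(\z_{t+1})\le(1+\xi)^2\,\E_t\,\hat\ell_t(\z_{t+1}).
\end{equation}
This is trivial for $m=\infty$. Otherwise, drop the index $t$ from $\psi$ and put $\omega=5G/S$. By \eqref{eq:h}, $\sqrt{\psi_i}$ is $\omega$-Lipschitz and $\|\nabla\psi_i\|\le2\omega\sqrt{\psi_i}$. The choice of $n$ gives $4\alpha\omega^2/m\le\xi$.

Let $i$ be the first sampled client and $\z=\z_{t+1}$. Let $\z'$ be the minimizer in \eqref{eq:prox} after $i$ is replaced by an independent draw $i'$. The common part of the two objectives is $1/\alpha$-strongly convex. Adding the two first-order optimality conditions therefore gives
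\[
\frac1\alpha\|\z-\z'\|^2\le\frac1m\ip{\nabla\psi_i(\z)-\nabla\psi_{i'}(\z')}{\z'-\z}.
\]
It follows that
\[
\sqrt{\psi_i(\z')}\le\sqrt{\psi_i(\z)}+\omega\|\z-\z'\|
\le\sqrt{\psi_i(\z)}+\frac\xi2\Bigl(\sqrt{\psi_i(\z)}+\sqrt{\psi_{i'}(\z')}\Bigr).
\]
The point $\z'$ is independent of $i$ and has the law of $\z$, so $\E_t\psi_i(\z')=\E_t\ell_t(\z)$. By symmetry, $\E_t\psi_i(\z)=\E_t\psi_{i'}(\z')=\E_t\hat\ell_t(\z)$. Minkowski's inequality now yields \eqref{eq:stab}.

Next, strong convexity in \eqref{eq:prox} gives
\[
\hat\ell_t(\z_{t+1})+\frac{\|\vD_t\|^2}{2\alpha}\le\hat\ell_t(\w)+\frac{\|\z_t-\w\|^2-\|\z_{t+1}-\w\|^2}{2\alpha}.
\]
Take expectations with $\w$ fixed, and use \eqref{eq:stab} and $(1-2\xi)(1+\xi)^2\le1$. The expectations are finite sums, so at each history the resulting inequality holds for all $\w$ simultaneously.
\end{proof}

\begin{lemma}[Regret Against All Comparators]\label{lem:regret}
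With probability at least $1-\delta'$, the following holds. If all $n$ iterations are executed, then
\[
(1-3\xi)\sum_{t<n}Q_t\le\sum_{t<n}\ell_t(\w)+\xi\tau n\qquad\text{for all }\w\in\X .
\]
\end{lemma}

\begin{proof}
Place the origin at $\z_0$ and define $\vv(\z)=(\z,\|\z\|^2/(2D))\in\R^{d+1}$. This map is $\sqrt2$-Lipschitz on $\X$, and
\[
\|\z-\w\|^2=\|\w\|^2+2\ip{\vv(\z)}{(-\w,D)},\qquad\|(-\w,D)\|\le\sqrt2D .
\]
Put $\zeta_t=\vv(\z_{t+1})-\E_t\vv(\z_{t+1})$, $Z_t=\sum_{r<t}\zeta_r$ and $W=\sum_{t<n}\E_t\|\vD_t\|^2$. Then $\|\zeta_t\|\le\sqrt2D$ and $\E_t\|\zeta_t\|^2\le2\E_t\|\vD_t\|^2$. Telescoping gives, for all $\w\in\X$,
\begin{equation}\label{eq:tele}
\sum_{t<n}\bigl(\|\z_t-\w\|^2-\E_t\|\z_{t+1}-\w\|^2\bigr)\le D^2+2\sqrt2D\|Z_n\| .
\end{equation}

We bound $Z_n$ in the manner of \cite{pinelis}. Let $\lambda=\xi/(6\sqrt2D)$ and $\varphi(\x)=\sqrt{1+\lambda^2\|\x\|^2}$. This function is $\lambda$-Lipschitz and $\lambda^2$-smooth. The increment $Y_t=\varphi(Z_{t+1})-\varphi(Z_t)$ thus satisfies $|Y_t|\le\lambda\|\zeta_t\|\le1$ and $\E_tY_t\le\frac{\lambda^2}2\E_t\|\zeta_t\|^2$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
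\[
\E_te^{Y_t}\le\exp\bigl(3\lambda^2\E_t\|\vD_t\|^2\bigr).
\]
Hence $\E\exp(\varphi(Z_n)-1-3\lambda^2W)\le1$. By Markov's inequality, $\lambda\|Z_n\|\le\Lambda+3\lambda^2W$ with probability at least $1-\delta'$. On this event, the right side of \eqref{eq:tele} is at most $25D^2\Lambda/\xi+\xi W$.

To finish, sum Lemma~\ref{lem:one} over $t$, and use $W\le2\alpha\sum_tQ_t$ and $25D^2\Lambda/(2\alpha\xi)\le\xi\tau n$.
\end{proof}

\begin{lemma}[Audits]\label{lem:audit}
With probability at least $1-4\delta'$, all of the following hold.
\begin{enumerate}
\item[(i)] At most $3K$ audits are run.
\item[(ii)] Every accepted candidate satisfies $\ell_t(\z_{t+1})\le(1-2\xi)\tau$.
\item[(iii)] If all $n$ iterations are executed and some $\w\in\X$ has $\ell_t(\w)\le(1-8\xi)\tau$ for all $t<n$, then at least $k$ candidates are accepted.
\end{enumerate}
\end{lemma}

\begin{proof}
The number of audits is dominated by a binomial variable with mean $K$. So (i) fails with probability at most $e^{(e-1)K-3K}\le\delta'$.

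For (ii), condition on a candidate with $\mu=\ell_t(\z_{t+1})>(1-2\xi)\tau$. Its audit penalties are i.i.d.\ with mean $\mu$. They lie in $[0,B]$ for $B=16GD/S$, because $h(1+5GD/S)=1+10GD/S$ and $S\le6GD$. Acceptance requires their average to be at most $(1-3\xi)\tau\le(1-\xi)\mu$. By the multiplicative Chernoff bound and $\mu\ge\tau/2$, this has probability at most
\[
\exp\bigl(-\xi^2b\mu/(2B)\bigr)\le\delta'/K .
\]
For $m=\infty$ the probability is zero. An iteration is audited with probability $K/n$, so (ii) fails with probability at most $\delta'$.

For (iii), let $I_t$ indicate acceptance and put $\pi_t=\E_tI_t$. The audit score is nonnegative and has conditional mean $Q_t$. In an executed iteration, Markov's inequality gives
\[
\pi_t\ge p\Bigl(1-\frac{Q_t}{(1-3\xi)\tau}\Bigr).
\]
On the event of Lemma~\ref{lem:regret}, the hypothesis of (iii) therefore implies
\[
\sum_{t<n}\pi_t\ge pn\Bigl(1-\frac{1-7\xi}{(1-3\xi)^2}\Bigr)\ge K\xi=4k\Lambda .
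\]
Also $\E_te^{-I_t}\le e^{-\pi_t/2}$, so with probability at least $1-\delta'$ we have $\sum_tI_t\ge\frac12\sum_t\pi_t-\Lambda$. On both events, $\sum_tI_t\ge(2k-1)\Lambda\ge k$.
\end{proof}

\begin{lemma}[Look-Ahead Inequalities]\label{lem:look}
In every executed iteration,
\begin{equation}\label{eq:comp}
\ell_t(\w)\le q^{-2}V_{\sigma_t}(\vt_t,\w)\qquad\text{for all }\w\in\X .
\end{equation}
If the candidate is accepted, then also
\begin{equation}\label{eq:step}
V_{\sigma_t-\sigma_{t+1}}(\vt_t,\vt_{t+1})\le q^{-2}\ell_t(\z_{t+1}).
\end{equation}
\end{lemma}

\begin{proof}
Fix a client and write $\mathbf a=\nabla f_i(\y_t)$. Smoothness at $\x$ and convexity at $\x'$, both relative to $\y_t$, give
\begin{equation}\label{eq:three}
f_i(\x)-f_i(\x')\le\ip{\mathbf a}{\x-\x'}+\frac L2\|\x-\y_t\|^2\qquad(\x,\x'\in\X).
\end{equation}
The choice of $k$ gives $L\eta^2D^2\le\xi S/2$.

First take $(\x,\x')=(\vt_t,\w)$. Since $\|\vt_t-\y_t\|\le\eta D$, the quadratic term is at most $\xi S/4\le\xi\sigma_t$. With $s_t=q\sigma_t$, we obtain
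\[
1+\frac{\ip{\mathbf a}{\w-\vt_t}}{s_t}\le\frac1q\left(1+\frac{f_i(\w)-f_i(\vt_t)}{\sigma_t}\right).
\]
Apply $h$, use \eqref{eq:h} and average over the clients. This proves \eqref{eq:comp}.

For an accepted step, take $(\x,\x')=(\vt_{t+1},\vt_t)$. Here $\vt_{t+1}-\y_t=\eta\vD_t$. The acceptance rule forces $\|\vD_t\|^2\le2\alpha\tau\le\frac{26}{33}\eta D^2$. The quadratic term in \eqref{eq:three} is thus at most $\frac{13}{66}\eta\xi S\le\eta\xi s_t$. Consequently,
\[
1+\frac{f_i(\vt_{t+1})-f_i(\vt_t)}{q\eta s_t}\le\frac1q\left(1+\frac{\ip{\mathbf a}{\z_{t+1}-\vt_t}}{s_t}\right).
\]
Since $q\eta s_t=\sigma_t-\sigma_{t+1}$, the same argument proves \eqref{eq:step}.
\end{proof}

\begin{lemma}[Gap Reduction]\label{lem:phase}
On the event of Lemma~\ref{lem:audit}, all updates of the phase are $\beta$-conflict-free. If the phase starts at an $(S,\tau)$-blocked model, it ends at a $(3S/4,(1-20\xi)\tau)$-blocked model.
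\end{lemma}

\begin{proof}
By Lemma~\ref{lem:audit}(ii), \eqref{eq:step} and $1-2\xi\le q^2$, every accepted step satisfies
\begin{equation}\label{eq:safe}
V_{\sigma_t-\sigma_{t+1}}(\vt_t,\vt_{t+1})\le\tau<\beta .
\end{equation}
The first claim follows from Lemma~\ref{lem:V}(i).

Let $\bar\vt$ and $\bar\sigma$ be the final values of $\vt$ and $\sigma$. Suppose, for a contradiction, that $V_{3S/4}(\bar\vt,\w)\le(1-20\xi)\tau$ for some $\w\in\X$.

\emph{Case 1: $\bar\sigma\le S/4$.} Compose the steps \eqref{eq:safe} with this inequality, using Lemma~\ref{lem:V}(ii). We get $V_r(\vt_0,\w)\le\tau$ for $r=S/2-\bar\sigma+3S/4\ge S$. By Lemma~\ref{lem:V}(iii), the starting model is not $(S,\tau)$-blocked, a contradiction.

\emph{Case 2: $\bar\sigma>S/4$.} Then all $n$ iterations were executed. Fewer than $k$ candidates were accepted, because $(1-q^2/k)^k\le e^{-q^2}<1/2$. Lemma~\ref{lem:V}(iii) provides $\w'$ with $V_{\bar\sigma}(\bar\vt,\w')\le(1-20\xi)\tau$. Compose this with the steps taken from time $t$ onward. Since $\bar\sigma/\sigma_t\ge1/2$,
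\[
V_{\sigma_t}(\vt_t,\w')\le\frac{\sigma_t-\bar\sigma}{\sigma_t}\,\tau+\frac{\bar\sigma}{\sigma_t}(1-20\xi)\tau\le(1-10\xi)\tau .
\]
By \eqref{eq:comp}, $\ell_t(\w')\le\frac{1-10\xi}{1-2\xi}\tau\le(1-8\xi)\tau$ for all $t<n$. Lemma~\ref{lem:audit}(iii) then gives at least $k$ acceptances, again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $\sum_j4\delta_j\le\delta$, the events of Lemma~\ref{lem:audit} hold in all phases with probability at least $1-\delta$. The initial model is $(S_J,\tau_J)$-blocked, because $S_J\ge4GD$ implies $V_{S_J}\ge h(3/4)>1/2\ge\tau_J$. By Lemma~\ref{lem:phase} and induction, all updates are $\beta$-conflict-free and the final model is $(\eps,\tau_0)$-blocked. In particular, no $\w$ improves every client by $\eps$, so the gap is at most $\eps$.

It remains to count rounds. Phase $j$ uses at most $n_j+3K_j\lceil b_j/m\rceil$ of them. Let $\Lambda_0=\log(e/\delta)$, and let $\lesssim$ hide absolute constants. From \eqref{eq:schedule} and \eqref{eq:params},
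\begin{gather*}
\xi_j^{-1}\lesssim j^2,\qquad \Lambda_j\lesssim j\Lambda_0,\qquad GD/S_j=(3/4)^j\sqrt\Gamma,\\
k_j\lesssim1+j(3/4)^{j/2}\sqrt\kappa\lesssim\sqrt\kappa,\qquad \log(K_j/\delta_j)\lesssim j\log(e\kappa/\delta).
\end{gather*}
The cost of phase $j$ is therefore at most a constant times
\[
\Lambda_0\left(j^5+j^6(3/4)^{j/2}\sqrt\kappa+\frac{j^7(3/4)^{2j}\,\Gamma+j^8(3/4)^j\sqrt{\kappa\Gamma}\,\log(e\kappa/\delta)}{\beta m}\right).
\]
Summing over $j\le J\lesssim\log(e\Gamma)$ gives \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
For fixed $L,G,D$, we have $\kappa\propto\eps^{-1}$ and $\Gamma\propto\eps^{-2}$. For small $\eps$, it follows that $10^6\le\kappa\le\Gamma$, $\log^6(e\Gamma)\le\sqrt\kappa$ and $\sqrt\kappa\log(2e\kappa)\le\sqrt\Gamma$. Apply Theorem~\ref{thm:upper} with $\delta=1/2$, and Theorem~\ref{thm:lower}(a).
\end{proof}

\paragraph{Interpretation of the bound.} The term $\sqrt\kappa$ pays for moving the model, and the term $\Gamma/(\beta m)$ pays for learning a direction that suits the population. Certifying each individual update costs only about $\sqrt{\kappa\Gamma}/(\beta m)$ rounds in total, which is of lower order.

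\subsection{Non-convex extension}

\begin{theorem}[Non-Convex Losses]\label{thm:nonconvex}
Let every $f_i$ be $L$-smooth and $G$-Lipschitz on $\R^d$, and let $F(\vt_0)-\inf F\le\Delta_F$. Let $0<\eps\le G$, $\beta\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, a variant of CLEAR makes only $\beta$-conflict-free updates and stops at a model $\vt$ with $\operatorname{dist}(\mathbf 0,\operatorname{conv}\{\nabla f_i(\vt)\}_i)\le\eps$ after
\[
\widetilde{\mathcal O}\left(\Bigl(1+\frac{L\Delta_F}{\eps^2}\Bigr)\Bigl(1+\frac{G^2}{\beta m\eps^2}\Bigr)\right)
\]
rounds. The hidden factor is polylogarithmic in $(1+L\Delta_F/\eps^2)/\delta$.
\end{theorem}

\begin{proof}
Set $\xi=1/80$, $\tau=\beta/2$, $r=2\xi\eps/L$ and $s=S=\eps r$. Let $P=\lfloor160L\Delta_F/\eps^2\rfloor+1$ and $\delta'=\delta/(4P)$. At the current model $\vt$, run the inner loop of Algorithm~\ref{alg:clear} from $\hat\g=\mathbf 0$ on the ball of radius $r$ around $\vt$. Keep $\y=\vt$ and the target $s$ fixed, and use \eqref{eq:params} with $D=2r$ and $k=1$. At the first acceptance, move to the accepted point $\z$ and start a new loop. If $n$ iterations pass without an acceptance, stop.

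Lemmas~\ref{lem:one}--\ref{lem:audit} use neither the convexity of $f_i$ nor the particular values of $\y_t$ and $k$. They need only $\|\nabla f_i\|\le G$, $s\ge S/5$ and $S\le6GD$. Their conclusions thus hold in the first $P$ loops with probability at least $1-\delta$.

Smoothness gives $f_i(\z)-f_i(\vt)\le\ip{\nabla f_i(\vt)}{\z-\vt}+\xi s$. As in the proof of \eqref{eq:step}, an accepted point therefore has $V_{qs}(\vt,\z)\le\tau$. Lemma~\ref{lem:V}(i) does not use convexity of the losses, so the update is $\beta$-conflict-free. By Jensen's inequality and $\tau\le1/2$,
\[
F(\vt)-F(\z)\ge(1-2^{-1/2})\,qs\ge\frac s4=\frac{\eps^2}{160L}.
\]
The method must hence stop within $P$ loops. Each loop costs $\widetilde{\mathcal O}(1+G^2/(\beta m\eps^2))$ rounds, since $GD/S=2G/\eps$.

Suppose that the final model violates the conclusion. Normalizing the minimum-norm point of the convex hull gives a unit vector $\vu$ with $\ip{\nabla f_i(\vt)}{\vu}>\eps$ for all $i$. Then $\ell_t(\vt-r\vu)=0$ throughout the last loop. Lemma~\ref{lem:audit}(iii) gives an acceptance in that loop, a contradiction.
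\end{proof}

\section{Technical details of the lower bounds}\label{app:lower}

We prove Theorem~\ref{thm:lower} with three random instances, all started at $\vt_0=\mathbf 0$. It suffices to bound the success probability averaged over the instance. Let $R=D/2$. Other symbols are local to each construction.

\subsection{Sampling and memory}

Let $m<\infty$, and let $\X$ be the ball of radius $R$ around the origin in $\R^{M+1}$. There are clients $0,\dots,M$, with $\rho_0=1-8\beta$ and $\rho_i=8\beta/M$ for $i\ge1$. Draw independent uniform signs $\chi_i$ and set
\[
f_i(\vt)=\frac\mu2\|\vt\|^2-\frac G2\chi_i\theta_i,\qquad\mu=\frac{8\eps}{R^2}.
\]
Assumption~\ref{ass} holds, since $\mu=32L/\kappa\le L$ and $\mu R=16G/\sqrt\Gamma\le G/2$.

\textbf{The model must move.} If $\|\vt\|\le R/2$, then $\w=\vt+R\boldsymbol\chi/(2\sqrt{M+1})$ lies in $\X$. Since $M+1<\Gamma/1600$, every client satisfies
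\[
f_i(\vt)-f_i(\w)\ge\frac{GD}{8\sqrt{M+1}}-4\eps>\eps .
\]
Thus $\gap(\vt)\le\eps$ requires $\|\vt\|>R/2$, that is, $\frac\mu2\|\vt\|^2>\eps$.

\textbf{Moving harms unseen clients.} Let $\vt'$ be computed from independent randomness and the losses of at most $M/(64\beta)$ drawn clients. We claim that the set $\mathcal H=\{i\ge1:\chi_i\theta'_i\le0\}$ has mass at least $\beta$, except with probability at most $2e^{-M/16}$.

The number of draws from $\{1,\dots,M\}$ is binomial with mean at most $M/8$. It reaches $M/2$ with probability at most $e^{(e-1)M/8-M/2}\le e^{-M/4}$. Otherwise, $u\ge M/2$ of these clients are unseen. Given everything observed, their signs are independent and uniform, so each lies in $\mathcal H$ independently with probability at least $1/2$. By Hoeffding's inequality, $\mathcal H$ has at least $u/4\ge M/8$ members, except with probability at most $e^{-u/8}\le e^{-M/16}$. This proves the claim. Every $i\in\mathcal H$ satisfies
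\begin{equation}\label{eq:harm}
f_i(\vt')\ge f_i(\mathbf 0)+\frac\mu2\|\vt'\|^2 .
\end{equation}

\begin{proof}[Proof of the second bound in (a)]
Suppose that $mT\le M/(64\beta)$, and apply the claim to $\vt'=\vt_T$. Except with probability $2e^{-M/16}<1/2$, either $\gap(\vt_T)>\eps$, or all members of a set of mass at least $\beta$ have lost more than $\eps$. The latter is incompatible with $\beta$-conflict-free updates, by transitivity.
\end{proof}

\begin{proof}[Proof of (b)]
For each round $t$, let $\vt^{(t)}$ be the model that the rule would produce in that round from the model $\mathbf 0$. It is computed from $m$ draws. By the claim and \eqref{eq:harm}, the probability that $\vt^{(t)}$ is a nonzero $\beta$-conflict-free update of $\mathbf 0$ is at most $2e^{-M/16}$. A successful run must leave $\mathbf 0$ through such an update. A union bound gives $1/2\le2Te^{-M/16}$.
\end{proof}

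\subsection{Smoothness}

\begin{proof}[Proof of the first bound in (a)]
This bound is classical \cite{guzman,woodworth}, and we include the argument for completeness. Take a single client on the ball of radius $R$ around the origin. Set
\[
k=\lfloor\sqrt\kappa/9\rfloor,\qquad\nu=\frac R{2k^{3/2}},\qquad\gamma=\frac{L\nu}4 .
\]
Since $k\ge\sqrt\kappa/16$ and $\kappa\le\Gamma$, we have $\gamma\le\sqrt{L\eps}\le G$. If $T\le\sqrt\kappa/10$, we may assume that the algorithm broadcasts $\x_1,\dots,\x_{k-1}$ and outputs $\x_k$.

Draw a uniformly random orthonormal system $\vv_1,\dots,\vv_k$ in $\R^d$, and define
\[
\phi_t(\x)=\gamma\max_{1\le j\le t}\bigl(\ip{\vv_j}{\x}-j\nu\bigr),\qquad
f^{(t)}(\x)=\min_{\vu\in\R^d}\Bigl\{\phi_t(\vu)+\frac L2\|\vu-\x\|^2\Bigr\}.
\]
Each $f^{(t)}$ is convex, $L$-smooth and $\gamma$-Lipschitz, and $\phi_t-\gamma\nu/8\le f^{(t)}\le\phi_t$. Its value and gradient at $\x$ depend only on $\phi_t$ within distance $\gamma/L=\nu/4$ of $\x$. The client's loss is $f=f^{(k)}$.

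Consider the run in which query $t$ is answered using $f^{(t)}$. In this run, $\x_t$ depends only on $\vv_1,\dots,\vv_{t-1}$ and the algorithm's randomness. So $\E\ip{\vv_j}{\x_t}^2\le R^2/(d-k)$ for $j\ge t$. For large $d$, with probability above $1/2$, we have $|\ip{\vv_j}{\x_t}|\le\nu/8$ for all $t\le j\le k$. On this event $\phi_t=\phi_k$ within distance $\nu/4$ of $\x_t$, so the run coincides with the true one. Moreover, $f(\x_k)\ge-\gamma\nu(k+1/4)$, whereas $f(-R\sum_j\vv_j/\sqrt k)\le-\gamma R/\sqrt k-\gamma\nu$. Hence
\[
\gap(\x_k)\ge\gamma\Bigl(\frac R{\sqrt k}-k\nu\Bigr)=\frac{LD^2}{64k^2}>\eps .\qedhere
\]
\end{proof}

\subsection{Look-ahead}

\begin{proof}[Proof of (c)]
Take a single client on $\X=[0,D]$. Let $\gamma=8\eps/D\le G$, draw $u$ uniformly from $[0,D]$, and set
\[
f_u(x)=-\gamma x+H\bigl((x-u)_+\bigr),\qquad H(r)=\int_0^r\min\{Lv,G\}\,dv\ \ge\ \tfrac12\min\{Lr^2,Gr\}.
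\]
Assumption~\ref{ass} holds. Fix the algorithm's randomness, and let $x_0=0,x_1,\dots,x_T$ be its models on the linear loss $-\gamma x$. Since it broadcasts only deployed models, it follows the same path on $f_u$ up to and including the first $x_t>u$.

If there is no such $t$, success requires $\gamma(u-x_T)\le\eps$. This confines $u$ to $[x_T,x_T+D/8]$. Otherwise, success requires $f_u$ to be nonincreasing along the path. This gives $x_0\le\dots\le x_t$ and $H(x_t-u)\le\gamma d_t$, where $d_t=x_t-x_{t-1}$. Thus
\[
0<x_t-u\le\sqrt{2\gamma d_t/L}+2\gamma d_t/G .
\]
The increments along the initial nondecreasing part of the path sum to at most $D$. By the Cauchy--Schwarz inequality, the success probability over $u$ is at most
\[
\frac18+\frac1D\left(\sqrt{\frac{2\gamma DT}L}+\frac{2\gamma D}G\right)=\frac18+4\sqrt{\frac T\kappa}+\frac{16}{\sqrt\Gamma}.
\]
For $T\le\kappa/256$ this is below $1/2$.
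\end{proof}

\end{document}
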